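# Sharp certificates for PINNs: When is the worst boundary residual constant in time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posteriori error bounds for physics-informed neural networks account for a violated boundary condition through an input-to-state stability gain. For the heat equation with the mean-square boundary norm, we determine the smooth domains on which the optimal gain equals the gain of time-independent residuals. They are the tubes around those submanifolds on which the stationary phase formula for squared distance functions is exact. The gain is then the square root of the tube radius divided by the codimension. In the plane only discs qualify, and in three dimensions only balls and spherical shells. In higher dimensions, tubes around products of two-spheres and around flag manifolds appear. The two gains differ by at most a factor $\sqrt d$ on convex domains in $\mathbb R^d$, whereas their ratio is unbounded on perforated discs.

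## I. Introduction

Physics-informed neural networks (PINNs) [4] usually satisfy their boundary condition only approximately. Hillebrecht and Unger [1] certify such networks by multiplying the largest boundary residual observed so far by an input-to-state stability (ISS) gain. Finding this gain is a main obstacle to using their certificate [2], [3]. For the heat equation there is an obvious candidate: freeze the residual, wait for the steady state, and measure the error. Is this the worst case, or can a residual of the same size do more damage by moving along the boundary?

We answer this question for all bounded smooth domains, with the $L^2$ boundary norm that is used in training. A frozen residual is worst precisely when the domain is a tube of constant radius around a submanifold with an exact stationary phase formula (Theorem III.7). Such a submanifold is even-dimensional and simply connected, which gives a complete list of domains up to dimension four. For instance, a spherical shell in $\mathbb R^d$, $d\ge2$, qualifies if and only if $d=3$.

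Sharp gains are known for a scalar disturbance of a one-dimensional equation, where the steady state determines them [5]; see also [6]. If the boundary norm is the maximum norm, the comparison principle reduces the problem to constant inputs on every domain [7]. Neither argument covers the $L^2$ boundary norm, for which the unit ball has no largest element. The bound in [2] avoids the gain by using a time derivative of the residual, and [3] estimates gains from discretizations. The stationary gain is classical: its inverse square is the first biharmonic Steklov eigenvalue, by Fichera's duality [8].

The closest geometric result is due to Savo [9]. He shows that an analytic manifold is an isoparametric tube if unit initial temperature produces a spatially constant boundary flux at all times. In Euclidean space this leaves only balls. Our problem leads to a similar condition with an unknown harmonic initial temperature, which admits further domains. We follow Savo in treating first the cut locus and then the focal map, and we use ideas from Belishev's boundary control method [10] to get there. The amplitudes that arise resemble those of Friedlander's progressive waves [14]. Exact stationary phase is known from Harish-Chandra [12] and Duistermaat and Heckman [13], and Kirwan [11] showed that it forces even Morse indices. Here exactness has to be derived from the equality of the gains.

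The analysis applies to any smooth approximation of the solution. Section IV shows that restricting to neural networks does not improve the constants.

*Notation.* We write $X=L^2(\Omega)$ and $U=L^2(\partial\Omega)$, with the counting measure if $d=1$. The inner unit normal is $\nu$, the distance to the boundary is $\rho$, and the inradius is $\ell=\max_\Omega\rho$. The Dirichlet Laplacian $\mathcal A$ generates the semigroup $\mathcal S(t)$ on $X$, and $\lambda_1$ is the smallest eigenvalue of $-\mathcal A$. We set $\tau_+=\max(\tau,0)$. "Analytic" means real analytic.

## II. Problem description

Let $u$ solve

$$\partial_tu=\Delta u\ \text{ in }\Omega,\qquad u(0)=u_0,\qquad u=u_b\ \text{ on }\partial\Omega .$$

A diffusion coefficient can be removed by rescaling time, which does not affect the gains below. A smooth approximation $\hat u$ has the residuals

$$R=\partial_t\hat u-\Delta\hat u,\qquad R_0=\hat u(0)-u_0,\qquad R_b=\hat u|_{\partial\Omega}-u_b .$$

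The certificate of [1], in the form of [2, Thm. 1.1] with a linear gain, reads

$$\|\hat u(t)-u(t)\|_X\le e^{-\lambda_1t}\|R_0\|_X+\int_0^te^{-\lambda_1(t-\tau)}\|R(\tau)\|_X\,d\tau+\gamma\sup_{\tau\le t}\|R_b(\tau)\|_U. \tag{1}$$

**Problem II.1.** Decide whether the best constant $\gamma$ in (1) can be found by testing with time-independent boundary residuals.

**Assumption II.2.** The set $\Omega\subset\mathbb R^d$ is a bounded connected domain of class $C^\infty$.

This is assumed throughout. The flux operator $\mathcal N(t)=\partial_\nu\mathcal S(t)\colon X\to U$ preserves positivity. The trace theorem in $H^{7/4}(\Omega)$ gives $\|\mathcal N(t)\|\le Ct^{-7/8}e^{-\lambda_1t/2}$. By Green's formula, the error $e=\hat u-u$ is

$$e(t)=\mathcal S(t)R_0+\int_0^t\mathcal S(t-\tau)R(\tau)\,d\tau+\int_0^t\mathcal N(t-\tau)^*R_b(\tau)\,d\tau. \tag{2}$$

Likewise, the harmonic extension $\mathcal D\colon U\to X$ satisfies

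$$\mathcal D^*=\partial_\nu(-\mathcal A)^{-1}=\int_0^\infty\mathcal N(t)\,dt. \tag{3}$$

**Definition II.3.** The *optimal gain* and the *stationary gain* are

$$\gamma_*=\sup_{\|f\|_X=1}\int_0^\infty\|\mathcal N(t)f\|_U\,dt,\qquad \gamma_0=\|\mathcal D\| .$$

Testing (2) with $f$ shows that $\gamma_*$ is the least constant for which (1) holds for all residuals and all times. A constant boundary residual $\theta$ produces the error $(\mathcal I-\mathcal S(t))\mathcal D\theta$, so $\gamma_0$ is the least constant for such residuals. In particular $\gamma_0\le\gamma_*$.

**Problem II.4.** Characterize the domains with $\gamma_*=\gamma_0$, and compute the gain on them.

## III. Error estimation

We first construct domains with $\gamma_*=\gamma_0$ and then show that there are no others. The third subsection relates them to stationary phase, and the fourth collects the classification.

### A. Tubes with a stationary worst case

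**Lemma III.1.** Let $\varphi\in C^\infty(\overline\Omega)$ be harmonic and strictly positive. If $\mathcal N(t)\varphi\le a(t)\varphi$ on $\partial\Omega$ for all $t>0$, then $\gamma_*^2\le\int_0^\infty a\,dt$. If $\mathcal N(t)\varphi=a(t)\varphi$ for all $t>0$, then $\gamma_*^2=\gamma_0^2=\int_0^\infty a\,dt$.

*Proof.* Let $h=\varphi|_{\partial\Omega}$ and let $f$ be bounded. The Cauchy–Schwarz inequality for positive functionals gives, pointwise on $\partial\Omega$,

$$(\mathcal N(t)f)^2\le \mathcal N(t)\varphi\cdot\mathcal N(t)(f^2/\varphi)\le a(t)\,h\,\mathcal N(t)(f^2/\varphi).$$

Cauchy–Schwarz in time and (3) then yield

$$\Big(\int_0^\infty\|\mathcal N(t)f\|_U\,dt\Big)^2\le\Big(\int_0^\infty a\,dt\Big)\langle\mathcal Dh,f^2/\varphi\rangle=\Big(\int_0^\infty a\,dt\Big)\|f\|_X^2 .$$

The first claim follows by density. In the second case, (3) gives $\mathcal D^*\mathcal Dh=(\int a\,dt)h$, so $\int a\,dt\le\gamma_0^2$. ∎

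A *core* is a pair $(P,g)$. Here $P\subset\mathbb R^d$ is a compact connected analytic submanifold without boundary, possibly a point, and $g>0$ is an analytic function on $P$. We write $k=\dim P$, $c=d-k$, $s=\operatorname{dist}(\cdot,P)$ and $P_r=\{s<r\}$.

The *reach* of $P$ is the supremum of all $r$ such that every point of $P_r$ has a unique nearest point in $P$. Below the reach, $x=p+v$ with $p\in P$ and $v$ normal at $p$ defines analytic coordinates, and $s=|v|$ [15]. With the shape operator $W_v$, the volume element is $\Theta\,dv\,dp$, where

$$\Theta(p,v)=\det(I-W_v).$$

The *amplitude* of the core is $A(p+v)=g(p)\Theta(p,v)^{-1/2}$. Since $\Delta s=\partial_s\log(s^{c-1}\Theta)$, every radial profile $G$ satisfies

$$\Delta\big(A\,G(s)\big)=G\,\Delta A+A\,\Delta_cG,\qquad \Delta_c=\partial_s^2+\tfrac{c-1}{s}\partial_s. \tag{4}$$

**Definition III.2.** A core is *harmonic* if $\Delta A=0$ near $P$. By analyticity, this then holds on every tube below the reach.

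**Theorem III.3.** If $(P,g)$ is a harmonic core and $\Omega=P_\ell$ with $\ell<\operatorname{reach}P$, then $\gamma_*=\gamma_0=\sqrt{\ell/c}$.

*Proof.* Let $b(t,s)$ solve the heat equation in the ball of radius $\ell$ in $\mathbb R^c$, with initial value $1$ and zero boundary values. By (4), $\mathcal S(t)A=A\,b(t,s)$. Hence $\mathcal N(t)A=a(t)A$ with $a(t)=-\partial_sb(t,\ell)$. From $\int_0^\infty b\,dt=(\ell^2-s^2)/(2c)$ we get $\int_0^\infty a\,dt=\ell/c$. Now apply Lemma III.1. ∎

### B. Rigidity

The converse uses two standard facts about waves. For $\eta\in C_c^\infty(\mathbb R)$ let

$$\mathcal C_\eta=\int\eta(t)\cos\big(t\sqrt{-\mathcal A}\big)\,dt .$$

This operator maps $X$ into the domain of every power of $\mathcal A$.

**Lemma III.4.** Let $f\in X$ and $T>0$.

1. If $y\in\partial\Omega$ and $f=0$ on $\Omega\cap B(y,T)$, then $\partial_\nu\mathcal C_\eta f$ vanishes near $y$ for all $\eta\in C_c^\infty(-T,T)$.
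2. We have $f=0$ on $\{\rho<T\}$ if and only if $\partial_\nu\mathcal C_\eta f=0$ for all $\eta\in C_c^\infty(-T,T)$.

*Proof.* Part 1 is finite speed of propagation, and it implies "only if" in part 2.

For "if", mollify $\cos(t\sqrt{-\mathcal A})f$ in time at scale $\epsilon$. The result is a smooth wave whose trace and normal derivative vanish on $\partial\Omega$ for $|t|<T-\epsilon$. Its extension by zero therefore solves the wave equation in $\mathbb R^d$ for these times. It vanishes near every $x_0\notin\overline\Omega$, so by the Holmgren–John theorem [16, Thm. 8.6.8] it vanishes on the double cone $|t|+|x-x_0|<T-\epsilon$. Set $t=0$ and let $\epsilon\to0$. ∎

**Theorem III.5.** If $\gamma_*=\gamma_0$, then $\Omega=P_\ell$ for a harmonic core $(P,g)$ with $\ell<\operatorname{reach}P$.

*Proof.* **Step 1: the flux has a fixed profile.** By elliptic regularity, $\mathcal D^*\mathcal D$ maps $H^\sigma(\partial\Omega)$ to $H^{\sigma+1}(\partial\Omega)$ for $\sigma\ge0$. It is thus compact, with smooth eigenfunctions for its nonzero eigenvalues. Since $|\mathcal D\theta|\le\mathcal D|\theta|$, there is a nonzero $h\ge0$ with $\mathcal D^*\mathcal Dh=\gamma_0^2h$. Put $\varphi=\mathcal Dh$. Hopf's lemma and (3) give $h>0$, so $\varphi>0$ on $\overline\Omega$.

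By hypothesis,

$$\int_0^\infty\|\mathcal N(t)\varphi\|_U\,dt\le\gamma_0\|\varphi\|_X=\|\mathcal D^*\varphi\|_U=\Big\|\int_0^\infty\mathcal N(t)\varphi\,dt\Big\|_U .$$

Equality in the triangle inequality forces $\mathcal N(t)\varphi\in\mathbb Rh$ for all $t>0$.

Let $\varphi_\lambda$ be the projection of $\varphi$ onto $\ker(\mathcal A+\lambda)$. Then $\mathcal N(t)\varphi=\sum_\lambda e^{-\lambda t}\partial_\nu\varphi_\lambda$, and uniqueness of Dirichlet series gives $\partial_\nu\varphi_\lambda\in\mathbb Rh$. If instead $\psi\in\ker(\mathcal A+\lambda)$ is orthogonal to $\varphi_\lambda$, then (3) gives $\langle\partial_\nu\psi,h\rangle=\lambda\langle\psi,\varphi\rangle=0$.

Let $\mathcal H$ be the closed span of the $\varphi_\lambda$. Let $\mathcal Q$ and $\mathcal Q_h$ be the orthogonal projections onto $\mathcal H$ and $\mathbb Rh$. Then $\mathcal Q$ commutes with functions of $\mathcal A$, and we have shown that

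$$\partial_\nu\mathcal Q=\mathcal Q_h\partial_\nu\quad\text{on }D(\mathcal A). \tag{5}$$

**Step 2: every normal segment minimizes up to length $\ell$.** By (5) and Lemma III.4(2), $\mathcal Q$ preserves the space of functions that vanish on $\{\rho<T\}$. Being self-adjoint, it commutes with the projection onto this space. Level sets of $\rho$ are null sets, so that projection is multiplication by $\mathbf 1_{\{\rho>T\}}$. Since $\varphi\in\mathcal H$, we obtain

$$\varphi\,F(\rho)\in\mathcal H\quad\text{for all step functions and all continuous functions }F. \tag{6}$$

Fix $0<T<\ell$ and $y\in\partial\Omega$, and suppose that $T'=\operatorname{dist}(y,\{\rho\ge T\})$ exceeds $T$. Take $f=\varphi\mathbf 1_{\{\rho>T\}}$ and $\eta\in C_c^\infty(-T',T')$. Then $\partial_\nu\mathcal C_\eta f$ vanishes near $y$. By (5) and (6) it is a multiple of $h>0$, so it vanishes everywhere. Lemma III.4(2) gives $f=0$ on $\{\rho<T'\}$, which is false.

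Hence some $x\in\Omega$ has $\rho(x)=|x-y|=T$, and necessarily $x=y+T\nu(y)$. Thus $\Phi(y,r)=y+r\nu(y)$ satisfies $\rho(\Phi(y,r))=r$ for $0\le r\le\ell$. Put

$$P=\{\rho=\ell\}=\Phi(\partial\Omega,\ell),$$

which is a compact null set. An interior point of a minimizing normal segment is not focal and has a unique nearest boundary point. So $\Phi\colon\partial\Omega\times[0,\ell)\to\overline\Omega\setminus P$ is a diffeomorphism. Its Jacobian is $J=\prod_i(1-r\kappa_i(y))$, where the $\kappa_i$ are the principal curvatures, and $\Delta\rho=\partial_r\log J$.

**Step 3: the weighted volume element factorizes.** Let $\theta\in C^\infty(\partial\Omega)$ be orthogonal to $h$, let $T<\ell$, and let $\chi\in C_c^\infty(0,T)$. For $0\le t\le T$ define

$$z_n(t)=e^{in(t-\rho)}\chi(t-\rho)\,\vartheta,\qquad \vartheta=\theta(y)J^{-1/2}.$$

This function is smooth and vanishes near $P$ and near $t=0$. Since $2\partial_r\vartheta+\vartheta\Delta\rho=0$,

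$$f_n:=(\partial_t^2-\Delta)z_n=-e^{in(t-\rho)}\chi(t-\rho)\,\Delta\vartheta ,$$

which is bounded uniformly in $n$. The trace of $z_n(t)$ is orthogonal to each $\partial_\nu\varphi_\lambda$. Green's formula therefore gives $(\partial_t^2+\lambda)\langle z_n,\varphi_\lambda\rangle=\langle f_n,\varphi_\lambda\rangle$, that is,

$$\mathcal Qz_n(T)=\int_0^T\frac{\sin\big((T-t)\sqrt{-\mathcal A}\big)}{\sqrt{-\mathcal A}}\,\mathcal Qf_n(t)\,dt .$$

So $\mathcal Qz_n(T)$ is bounded in $H_0^1(\Omega)$. It tends weakly to zero by the Riemann–Lebesgue lemma, and hence strongly in $X$.

By (6), the bounded sequence $\varphi e^{in(T-\rho)}$ lies in the complexification of $\mathcal H$. Therefore

$$\big\langle z_n(T),\varphi e^{in(T-\rho)}\big\rangle=\int_0^T\chi(T-r)\int_{\partial\Omega}\theta\,\varphi\,J^{1/2}\,dy\,dr$$

tends to zero. The right side does not depend on $n$, so it vanishes. As $\theta$, $\chi$ and $T$ are arbitrary, $\varphi J^{1/2}$ is a multiple of $h$ for each $r$:

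$$\varphi(\Phi(y,r))^2J(y,r)=h(y)^2B(r),\qquad 0\le r\le\ell. \tag{7}$$

**Step 4: $P$ is an analytic submanifold.** By (7), $B$ is smooth on $[0,\ell]$ and positive on $[0,\ell)$. Its order of vanishing $m\ge0$ at $\ell$ equals, for every $y$, the number of $\kappa_i(y)$ equal to $1/\ell$. So $\Phi(\cdot,\ell)$ has constant rank $k=d-1-m$. Put $c=m+1$ and

$$w=F(\rho),\qquad F(r)=2c\int_r^\ell\frac1{B(\tau)}\int_\tau^\ell B(\sigma)\,d\sigma\,d\tau .$$

Then $(BF')'=2cB$ and $F'(r)=-2(\ell-r)(1+O(\ell-r))$. In particular, $w$ is Lipschitz. For $\eta\in C_c^\infty(\Omega)$, (7) gives

$$\int_\Omega\varphi^2\nabla w\cdot\nabla\eta=\int_{\partial\Omega}h^2\int_0^\ell BF'\,\partial_r\eta\,dr\,dy=-2c\int_\Omega\varphi^2\eta .$$

Thus $\operatorname{div}(\varphi^2\nabla w)=2c\varphi^2$ in all of $\Omega$. This elliptic equation has analytic coefficients, so $w$ is analytic. Moreover $w\ge0$, $P=\{w=0\}$, and $|\nabla w|^2=4w(1+O(\sqrt w))$.

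Fix $p\in P$ and let $\Pi=\frac12\nabla^2w(p)$. The elliptic equation gives $\operatorname{tr}\Pi=c$. Comparing quadratic terms in the formula for $|\nabla w|^2$ gives $\Pi^2=\Pi$. So $\Pi$ is a projection of rank $c$. Near $p$, the set $Z=\{\Pi\nabla w=0\}$ is then an analytic $k$-manifold containing $P$. Near a preimage of $p$, the map $\Phi(\cdot,\ell)$ takes values in $P\subset Z$ and has rank $k$, so it is open as a map into $Z$. Hence $P=Z$ near $p$.

Step 2 and the triangle inequality give $s=\ell-\rho$ in $\Omega$ and $s=\ell+\operatorname{dist}(\cdot,\partial\Omega)$ outside. So $\Omega=P_\ell$, and $s$ is smooth on $P_{\ell'}\setminus P$ for some $\ell'>\ell$. Nearest points are unique where $s$ is differentiable, so $\ell<\operatorname{reach}P$. Finally, $P$ is connected because it is a retract of $\Omega$.

**Step 5: the amplitude is harmonic.** Put $g=\varphi|_P$. If $k=0$, then $A$ is constant and we are done, so let $k\ge1$. We have

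$$\partial_s\log J=\Delta s=\partial_s\log(s^{c-1}\Theta).$$

By (7), $\partial_s\log(\varphi^2\Theta)$ therefore depends only on $s$. Integrating from $P$ gives $\varphi=A\,\beta(s)$ with $\beta>0$. As $\varphi$ is harmonic, (4) shows that

$$\Delta A/A=-\Delta_c\beta/\beta\quad\text{depends only on }s. \tag{8}$$

We claim that $\Delta A/A$ is rational in $v$, with a degree bound. Choose local coordinates on $P$, with derivatives $\partial_i$, and an orthonormal normal frame $n_a$. Write $v=\sum v_an_a$ and set

$$Y_i=\partial_i-\sum_{a,b}v_a\langle\partial_in_a,n_b\rangle\,\partial_{v_b}.$$

Then $Y_i(p+v)=(I-W_v)\partial_ip$. The Euclidean derivative in a fixed direction $\mathbf e$, with tangential part $\mathbf e^\top$, is consequently

$$\partial_{\mathbf e}=\sum_i\big((I-W_v)^{-1}\mathbf e^\top\big)^iY_i+\sum_a\langle\mathbf e,n_a\rangle\,\partial_{v_a}.$$

Let $\mathcal F_j$ consist of the quotients $Q/\Theta^N$, $N\in\mathbb N$, in which $Q$ is a polynomial in $v$ of degree at most $Nk-j$ with smooth coefficients. The entries of $(I-W_v)^{-1}$ lie in $\mathcal F_1$, and $\mathcal F_i\mathcal F_j\subset\mathcal F_{i+j}$. Each $Y_i$ preserves $\mathcal F_j$, and each $\partial_{v_a}$ maps it into $\mathcal F_{j+1}$. Hence $\partial_{\mathbf e}\mathcal F_j\subset\mathcal F_{j+1}$. The same rules give $\partial_{\mathbf e}\log A\in\mathcal F_1$, so

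$$\Delta A/A=\Delta\log A+|\nabla\log A|^2\in\mathcal F_2 .$$

Now take $p\in P$ farthest from the origin and $\xi=-p/|p|$. Then $\xi$ is normal and $W_\xi$ is positive definite. So $\sigma\mapsto\Theta(p,\sigma\xi)$ has degree exactly $k$ and only positive roots. The function

$$\sigma\mapsto(\Delta A/A)(p+\sigma\xi),\qquad|\sigma|<\ell,$$

thus extends to a rational function that vanishes at infinity and has poles only on the positive axis. By (8) it is even. It therefore has no poles and is zero. Using (8) once more, $\Delta A=0$ in $\Omega$. ∎

### C. Exact stationary phase

For $x\in\mathbb R^d$ let $L_x(p)=|x-p|^2$ on $P$. A point $p$ is critical if $v=x-p$ is normal, and the Hessian there is $2(I-W_v)$. We call a core *exact* if

$$\int_Pe^{i\omega L_x}g\,dp=\Big(\frac\pi\omega\Big)^{k/2}\sum_{p\text{ critical}}\frac{e^{i\pi(k-2\operatorname{ind}p)/4}\,g(p)}{|\Theta(p,x-p)|^{1/2}}\,e^{i\omega L_x(p)} \tag{9}$$

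for all $\omega>0$ and all $x$ for which $L_x$ is a Morse function. The right side is the leading term of the stationary phase expansion.

**Proposition III.6.** A core is harmonic if and only if it is exact. In that case, every nondegenerate critical point of every $L_x$ has even index.

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Call $x$ *generic* if $L_x$ is Morse with distinct critical values. The Morse condition holds on an open dense set by Sard's theorem. There the critical values have the pairwise distinct gradients $2(x-p)$, so generic points are dense.

**Step 1: the corrections at the minimum.** Near $P$, Laplace's method gives

$$(4\pi t)^{-d/2}\int_Pe^{-L_x/4t}g\,dp\sim(4\pi t)^{-c/2}e^{-s^2/4t}\sum_{j\ge0}t^jA_j(x),\qquad A_0=A .$$

By the Morse lemma with parameters, this expansion may be differentiated. The left side solves the heat equation, and comparing powers of $t$ gives

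$$(j+s\partial_s)(A_j/A)=\Delta A_{j-1}/A,\qquad j\ge1 .$$

The homogeneous equation has no nonzero bounded solution. Hence the following are equivalent: $\Delta A=0$; $A_1=0$; and $A_j=0$ for all $j\ge1$.

**Step 2: the corrections at the other critical points.** The coefficients in [16, Thm. 7.7.5], which covers both real and imaginary phases, are universal polynomials in the inverse Hessian and the derivatives of phase and amplitude. The derivatives of $L_{p+v}$ at $p$ are affine in $v$. So $q_j=A_j/A$ extends, for fixed $p$, to a rational function of $v$ with poles only where $\Theta=0$. Moreover, the full contribution of any nondegenerate critical point is its term in (9) times the asymptotic series

$$\sum_{j\ge0}\Big(\frac{i}{4\omega}\Big)^jq_j(p,x-p).$$

If the core is exact, then $q_1=0$ for generic $x$, since terms with different frequencies cannot cancel. By Step 1 the core is harmonic. Conversely, if it is harmonic, then $q_j\equiv0$ for all $j\ge1$, and (9) holds up to $O(\omega^{-N})$ for every $N$.

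**Step 3: the singularities of the distribution function.** Assume that the core is harmonic and $x$ is generic, with critical values $\tau_1<\dots<\tau_n$. Put $\alpha=k/2$ and

$$V(\tau)=\int_{\{L_x\le\tau\}}g\,dp ,$$

so that the left side of (9) is $\int e^{i\omega\tau}dV$. To each critical point we attach a model $E$ from the table. The last column is the distributional transform $\int e^{i\omega\tau}dE$ for $\omega>0$, divided by $\Gamma(\alpha+1)e^{i\pi\alpha/2}\omega^{-\alpha}$.

| Case | $E(\tau)$ | Normalized transform |
|---|---|---|
| even index | $\tau_+^\alpha$ | $1$ |
| odd index, $k$ odd | $(-\tau)_+^\alpha$ | $-e^{-i\pi\alpha}=\pm i$ |
| odd index, $k$ even | $\tau^\alpha\log\lvert\tau\rvert$ | $i\pi$ |

The phase factor in (9) is $e^{i\pi\alpha/2}(-i)^{\operatorname{ind}p}$. So the $j$-th term of (9) is the transform of a nonzero real multiple $E_j$ of $E(\tau-\tau_j)$. By Step 2, and by conjugation for $\omega<0$, the function $V-\sum_jE_j$ is $C^\infty$ on $\mathbb R$.

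It is even analytic. By [17], the volume of the fibres of a bounded globally subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. This applies to $V(\tau)$, which is the $(k+1)$-volume of

$$\{(p,z):p\in P,\ L_x(p)\le\tau,\ 0\le z\le g(p)\}.$$

So on either side of any $\tau_0$, the function $V$ is a polynomial in $\log|\tau-\tau_0|$ whose coefficients are convergent Puiseux series. The same is true of each $E_j$. For a $C^\infty$ function, both one-sided expansions must equal the Taylor series, which therefore converges to the function.

**Step 4: parity and exactness.** Suppose that $\tau_j$ is the first critical value with odd index. The function $V-\sum_{i<j}E_i$ is analytic on $(-\infty,\tau_j)$ and vanishes below $\tau_1$. It therefore vanishes on this whole interval. By Step 3, the restriction of $E_j$ to $\tau<\tau_j$ then extends analytically across $\tau_j$. This is false for both odd models.

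So all indices are even. Then $V-\sum_jE_j$ is analytic and vanishes below $\tau_1$, so $V=\sum_jE_j$. Taking transforms gives (9). Nondegenerate critical points persist under perturbation of $x$, so both conclusions extend from generic $x$ by continuity. ∎

### D. Classification

**Theorem III.7.** Under Assumption II.2, the following are equivalent.

1. $\gamma_*=\gamma_0$.
2. $\Omega=P_\ell$ for a harmonic core $(P,g)$ with $\ell<\operatorname{reach}P$.
3. $\Omega=P_\ell$ for an exact core $(P,g)$ with $\ell<\operatorname{reach}P$.

In this case $\dim P$ is even, $\Omega$ is simply connected and has no homology in odd degrees, and

$$\gamma_*=\sqrt{\frac{\ell}{d-\dim P}} .$$

*Proof.* The equivalences and the formula are Theorems III.3 and III.5 and Proposition III.6. The maximum of a Morse function $L_x$ has index $\dim P$, which is therefore even. By Morse theory, $P$ has the homotopy type of a connected complex with only even-dimensional cells. The tube $\Omega$ deformation retracts onto $P$. ∎

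**Corollary III.8.** The equality $\gamma_*=\gamma_0$ holds

- for $d=2$ exactly on discs;
- for $d=3$ exactly on balls and on shells between concentric spheres;
- for $d=4$ exactly on balls and on tubes around a round two-sphere with radius smaller than that of the sphere;
- among contractible domains of any dimension exactly on balls.

*Proof.* Points and round two-spheres are harmonic cores; see Section V-A. Conversely, if $d\le4$, then $k\in\{0,2\}$.

Let $k=2$ and suppose that some $W_\xi$ has two distinct eigenvalues. Then $\det(I-\sigma W_\xi)<0$ for some $\sigma\in\mathbb R$. This gives a nondegenerate critical point of index one, contradicting Proposition III.6. So $P$ is compact and totally umbilical, and hence a round two-sphere.

If $\Omega$ is contractible, then so is $P$. Since $H_k(P;\mathbb Z_2)\ne0$, this forces $k=0$. ∎

## IV. Methodology: PINNs

The usual boundary loss samples $\|R_b(t)\|_U^2$, so (1) with $\gamma=\gamma_*$ uses the same spatial norm as training. The constant cannot be lowered by using that $\hat u$ is a network.

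**Proposition IV.1.** Let $u$ be smooth on $[0,\infty)\times\overline\Omega$ and let $\gamma<\gamma_*$. Then (1) fails at some time for some tanh network with one hidden layer.

*Proof.* By Definition II.3 and mollification, there are $t>0$, a unit vector $f\in X$, and $r\in C_c^\infty((0,t)\times\partial\Omega)$ such that

$$\sup_\tau\|r(\tau)\|_U\le1,\qquad\int_0^t\langle r(\tau),\mathcal N(t-\tau)f\rangle\,d\tau>\gamma .$$

The solution $e$ of the heat equation with zero initial value and boundary value $r$ is smooth, and $\|e(t)\|_X>\gamma$ by (2). Tanh networks are dense in $C^2([0,t]\times\overline\Omega)$ [18, Thm. 4.1]. Along networks converging to $u+e$, we have $R_0\to0$, $R\to0$ and $R_b\to r$ uniformly, while the error tends to $e$. ∎

## V. Examples

### A. Intervals, balls and shells

A point has constant amplitude, so the ball of radius $\ell$ has $\gamma_*=\sqrt{\ell/d}$. For the unit interval, which is the heat example of [1], this gives $1/\sqrt2$. The coefficient $1/3$ stated in the 2022 preprint of [1] is too small: the constant residual $(1,1)$ has norm $\sqrt2$ and produces an error tending to $1$.

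For $P=\{(y,0)\in\mathbb R^3\times\mathbb R^{d-3}:|y|=r_0\}$ we have $\Theta=|y|^2/r_0^2$. With $g=1$, the amplitude $r_0/|y|$ is harmonic. In particular, the shell $\{r_1<|x|<r_2\}\subset\mathbb R^3$ has

$$\gamma_*=\sqrt{(r_2-r_1)/2}.$$

For a shell in $\mathbb R^d$, the only possible $P$ is the middle sphere, and $A$ is a multiple of $g(p)|x|^{-(d-1)/2}$. If $A$ is harmonic, so is its spherical mean. Since

$$\Delta|x|^{-(d-1)/2}=-\tfrac14(d-1)(d-3)|x|^{-(d+3)/2},$$

every shell has $\gamma_*>\gamma_0$ when $d=2$ or $d\ge4$.

### B. Products of spheres and flag manifolds

*Revolution.* We use a construction familiar from Dupin hypersurfaces [19]. Let $(P,g)$ be a harmonic core in $\{x_1>0\}\subset\mathbb R^d$, and put

$$P'=\{(y,z)\in\mathbb R^3\times\mathbb R^{d-1}:(|y|,z)\in P\},\qquad g'=g/p_1 .$$

Polar coordinates give $\Theta'=\Theta\,|y|^2/p_1^2$. Hence $A'=A(|y|,z)/|y|$ and $\Delta A'=(\Delta A)/|y|=0$. Starting from a point and translating before each step, we obtain cores diffeomorphic to $(S^2)^j$. So the dimensions of harmonic cores in $\mathbb R^d$ are exactly the even numbers below $d$.

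*Hermitian matrices.* Equip the Hermitian $n\times n$ matrices with the Frobenius norm. Let $P$ be the flag manifold of matrices with a given simple spectrum $\mu^0$; it has codimension $n$. Write $\mu$ for the spectrum of a nearby matrix and $\delta(\mu)=\prod_{i<j}(\mu_j-\mu_i)$. Weyl's integration formula gives $\Theta=\delta(\mu)^2/\delta(\mu^0)^2$.

On spectral functions, $\Delta F=\delta^{-1}\sum_i\partial_{\mu_i}^2(\delta F)$ [12]. So $A=\delta(\mu^0)/\delta(\mu)$ is harmonic, and the tubes around $P$ have $\gamma_*=\sqrt{\ell/n}$. In this example, (9) is Harish-Chandra's integral formula.

### C. Convex domains

The next bound is a time-dependent counterpart of Payne's estimate for the stationary constant [20].

**Proposition V.1.** If $\Omega$ is convex, then $\sqrt{\ell/d}\le\gamma_0\le\gamma_*\le\sqrt\ell$.

*Proof.* Let $b(t,r)$ solve the heat equation on $(0,2\ell)$ with initial value $1$ and zero boundary values. Then $\partial_rb\ge0$ on $[0,\ell]$. Since $\rho$ is concave and $|\nabla\rho|=1$ almost everywhere, $b(t,\rho)$ is a weak supersolution. Hence $\mathcal S(t)1\le b(t,\rho)$ and $\mathcal N(t)1\le\partial_rb(t,0)$. The right side has integral $\ell$, so Lemma III.1 gives the upper bound.

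The divergence theorem, applied to $x-x_0$ with $x_0$ an incentre, gives $d|\Omega|\ge\ell|\partial\Omega|$. Testing $\mathcal D$ with the constant function yields $\gamma_0^2\ge|\Omega|/|\partial\Omega|\ge\ell/d$. ∎

### D. Perforated discs

Without convexity, no fixed multiple of the stationary gain yields a certificate. The reason is that a residual can visit several parts of the boundary that act on different time scales.

**Proposition V.2.** For every $N$ there is a disc with $N$ circular holes for which $\gamma_*\ge\frac19\sqrt N\,\gamma_0$.

*Proof.* *Choice of the holes.* On the unit disc $\mathbb D\subset\mathbb C$ consider the Green functions

$$G_a(x)=\log\Big|\frac{1-ax}{x-a}\Big|,\qquad 0<a<1 .$$

As $a\to1$, we have $\|G_a\|_{L^1}=O(1-a)$. Also $G_a/(1-a)$ converges pointwise to a Poisson kernel, which is not in $L^2(\mathbb D)$. By Fatou's lemma, $G_a/\|G_a\|_{L^2}$ tends to zero in $L^1$, and hence weakly in $L^2$.

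The operators $\mathcal S_{\mathbb D}(t)$, $t>0$, are compact. We may therefore choose distinct points $a_j$ and times $\infty=t_0>t_1>\dots>t_N>0$ alternately, as follows. First take $a_j$ so close to $1$ that $e_j=G_{a_j}/\|G_{a_j}\|$ is almost orthogonal to its predecessors and $\mathcal S_{\mathbb D}(t_{j-1})e_j$ is small. Then take $t_j$ so small that $\mathcal S_{\mathbb D}(t_j)e_j$ is close to $e_j$. In this way we achieve

$$\Big\|\sum_j\beta_je_j\Big\|\le2|\beta|\quad(\beta\in\mathbb R^N),\qquad\Big\|\sum_j\big(\mathcal S_{\mathbb D}(t_j)-\mathcal S_{\mathbb D}(t_{j-1})\big)e_j\Big\|\ge\frac{\sqrt N}2 .$$

Remove from $\mathbb D$ the discs $\{G_{a_j}\ge\Lambda_j\}$, with boundaries $\Gamma_j$. For a large parameter $M$, choose $\Lambda_j\to\infty$ so that

$$\|G_{a_j}\|=M\Lambda_j|\Gamma_j|^{1/2}.$$

This is possible because $|\Gamma_j|$ is comparable to $e^{-\Lambda_j}$. Constants below do not depend on $M$.

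*Lower bound for $\gamma_*$.* The maximum principle gives

$$0\le G_{a_j}-\Lambda_j\mathcal D\mathbf 1_{\Gamma_j}\le C\sum_{i\ne j}G_{a_i}/\Lambda_i .$$

So the unit vectors $\theta_j=|\Gamma_j|^{-1/2}\mathbf 1_{\Gamma_j}$ satisfy $M^{-1}\mathcal D\theta_j\to e_j$ in $L^2(\mathbb D)$, where functions are extended by zero. Points have zero capacity, so $\mathcal S(t)\to\mathcal S_{\mathbb D}(t)$ strongly. Consequently,

$$\gamma_*\ge\Big\|\sum_j\int_{t_j}^{t_{j-1}}\mathcal N(t)^*\theta_j\,dt\Big\|=\Big\|\sum_j\big(\mathcal S(t_j)-\mathcal S(t_{j-1})\big)\mathcal D\theta_j\Big\|\ge M\Big(\frac{\sqrt N}2-o(1)\Big).$$

*Upper bound for $\gamma_0$.* Use $|\mathcal D\theta|\le\mathcal D|\theta|$ and split $|\theta|$ over the boundary components. The outer part is dominated by its Poisson integral, whose norm is at most $\|\theta\|_U$.

The part on $\Gamma_j$ is dominated by the harmonic function with the same data on the disc with only the $j$-th hole. A Möbius map takes this domain to $\{\epsilon<|z|<1\}$ with $\epsilon=e^{-\Lambda_j}$. For large $M$, the radial Fourier mode is at most $2M\|\theta\|_{L^2(\Gamma_j)}e_j$. Every other mode decays at least like $\epsilon/|z|$, so their sum has norm at most $C(\epsilon\Lambda_j)^{1/2}\|\theta\|_U$.

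Hence $\gamma_0\le4M+C$, and the claim follows for large $M$. ∎

## VI. Discussion

On the domains of Theorem III.7, the optimal boundary term of the certificate is given by a closed formula. On every other smooth domain, using the steady-state gain in (1) gives a bound that some network violates. A safety factor $\sqrt d$ repairs this on convex domains, but no universal factor exists even in the plane.

The characterization holds in every dimension, but we have turned it into an explicit list only for $d\le4$ and for contractible domains. We have not listed the harmonic cores of dimension four and higher. By Proposition III.6 their Morse distance functions are perfect, so this remaining task belongs to the classification of taut submanifolds.

The proofs use a smooth boundary and the positivity of the heat semigroup. Domains with corners and systems such as the Stokes equations are not covered.
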